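# Certify that a Nash Equilibrium Exists without Identifying It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy payoff queries are needed to certify that a static game has a pure Nash Equilibrium, when the equilibrium need not be named. The answer is governed by $H^*$, the minimum cost of a tree of strategy profiles. As $\delta\to0$, every two-player game with a pure equilibrium takes $\Theta(H^*\log(1/\delta))$ queries. For $k$ players the same holds up to a factor $O(k)$. This can be arbitrarily smaller than the cost of identification. We give two racing algorithms that attain the bound. For two players their additive terms are optimal in the worst case, up to a logarithm.

## 1. Introduction

We consider finite static games whose mean payoffs are unknown and can only be sampled. For two-player zero-sum games, Zhou, Li and Zhu (2017) posed two questions: does a pure Nash Equilibrium (NE) exist, and which profile is it? They proved that the second needs $\Omega(H_1\log(1/\delta))$ queries, where $H_1$ sums the inverse squared gaps in the row and column of the NE. Their algorithms, and the later one of Maiti et al. (2024), establish existence by identifying the NE. We ask what the first question costs by itself.

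The two costs can differ. Let the row player maximize in

$$\begin{pmatrix}0.5&0.5+\varepsilon&0.7\\0.2&0.1&0.9\end{pmatrix}.$$

Rough estimates show that the minimum of row 1 lies in the first two columns, and that row 1 holds the maximum of both. So $(1,1)$ or $(1,2)$ is a NE. This takes $O(\log(1/\delta))$ queries however small $|\varepsilon|$ is, whereas choosing between the two takes order $\varepsilon^{-2}\log(1/\delta)$. We extend this argument to trees of profiles and prove that no other argument is essentially cheaper.

**Contributions:** In Section 3 we prove that every test needs $\Omega(k^{-1}H^*\log(1/\delta))$ queries on every $k$-player game with a NE. Changing one arm is not enough here, since it may only move the NE. We treat the cheapest way to destroy all equilibria as an assignment problem and round its dual solution to a tree. For zero-sum games we show that stars, which are trees inside one row or column, are already optimal up to a constant.

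In Section 4 we give matching algorithms. Simultaneously for all trees $X$, with cost $H(X)$, the first uses

$$O\big(H(X)\log(1/\delta)\big)+\tilde O\big(L\,H(X)\big)$$

expected queries, where $L=m+n$ in an $m\times n$ game. For stars in zero-sum games, the second replaces $L$ by at most $|X|$. Both factors are necessary in the worst case (Theorem 4).

Section 5 gives two consequences. For discretized smooth zero-sum games, existence can cost $\tilde O(n)$ while identification costs $\Omega(n^4)$. In general-sum games, existence can be certified long before a single action of either player can be ruled out.

**Related work:** Maiti et al. (2024) identify a strict NE of a zero-sum game with $O(H_1\log(mn\log H_1/\delta)\log(mn))$ queries. Our bound for existence is never worse, and it can be finite when $H_1=\infty$.

General pure-exploration methods (Garivier & Kaufmann, 2016; Degenne & Koolen, 2019) express the asymptotic cost of a test as an implicit max-min program. Chen et al. (2017) attain its value up to a constant, with an overhead polynomial in the number of arms. We solve this program for the existence question and determine the worst-case overhead for two players.

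Haddenhorst et al. (2021) test for a Condorcet winner while identifying it. Hladík (2010) asks whether one equilibrium is common to all games within given payoff intervals, whereas our certificates let the equilibrium move.

We borrow several techniques:

- Races are from Even-Dar et al. (2006).
- Searching and then verifying is used by Karnin (2016) and Chen et al. (2017).
- The staircase test in Section 4.3 is from Dallant et al. (2024a).
- Removing rows and columns against a pivot appears in Maiti et al. (2024) and Dallant et al. (2024b).
- The games in Theorem 4 embed the lowest-mean test of Kaufmann et al. (2018).

## 2. Preliminaries

### 2.1. Basic settings

**Static games:** There are $k\ge2$ players, each with at least two actions, and $N$ pure profiles. A *line* is the set of profiles obtained by varying the action of one player, its owner, with the other actions fixed. Every profile lies on $k$ lines, and $L$ denotes the number of lines.

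For $x\in\ell$, let $\mu_\ell(x)\in(0,1)$ be the mean payoff at $x$ of the owner of $\ell$, and let

$$\Delta_\ell(x)=\max_{y\in\ell}\mu_\ell(y)-\mu_\ell(x).$$

We call $x$ a *best response* in $\ell$ if $\Delta_\ell(x)=0$. It is a NE if it is a best response in all its $k$ lines. Ties are allowed.

**Queries:** In the *general model*, pulling a profile returns its $k$ mean payoffs plus independent standard Gaussian noises. In the *zero-sum model*, the game is known to be given by a matrix $(a_{ij})\in(0,1)^{m\times n}$. The row player gets $a_{ij}$, the column player gets $1-a_{ij}$, and a pull returns one sample of $\mathcal N(a_{ij},1)$. Our upper bounds only need each noise to be centered and 1-sub-Gaussian, with independence across pulls.

**Tests:** A test pulls profiles adaptively and may stop, after $\tau$ pulls, to answer whether a NE exists. It is *$\delta$-PAC* if on every game of the model it answers wrongly with probability at most $\delta$.

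Existence and identification differ only on games that have a NE, so we measure $\mathbb E\tau$ on those. Our algorithms never answer "no". To make them stop on the other games too, alternate their pulls with uniform sampling, and answer "no" once anytime confidence intervals exclude every profile. This at most doubles our bounds.

### 2.2. Basic assumptions and notations

We assume $\delta\le1/8$ and put $\rho=\log\frac1{2.4\delta}\ge\frac12\log\frac1\delta$. We write $z_+=\max(z,0)$, $1/0=\infty$ and $\infty\cdot0=0$. Outside Section 5, all hidden constants are universal.

For a nonempty set $X$ of profiles, let $\mathcal L(X)$ be the set of lines that meet $X$. Let $\Gamma(X)$ be the bipartite graph joining each $x\in X$ to its $k$ lines. We call $X$ a **tree** if $\Gamma(X)$ is a tree.

With two players, profiles are edges of $K_{m,n}$, and this is the usual notion of a tree. A **star** is a nonempty subset of one row or one column.

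The two-player case of the following fact is folklore.

**Lemma 1.** *If $X$ is a tree and every line in $\mathcal L(X)$ has a best response in $X$, then $X$ contains a NE.*

*Proof.* The tree $\Gamma(X)$ has $k|X|$ edges, so $|\mathcal L(X)|=(k-1)|X|+1$. Let each of these lines choose a best response in $X$. Some profile is chosen $k$ times. □

To apply Lemma 1, it is enough to show that no $x\in\ell\setminus X$ is a best response in $\ell$. We therefore define

$$H(X)=\sum_{\ell\in\mathcal L(X)}\ \sum_{x\in\ell\setminus X}\frac1{\Delta_\ell(x)^2},\qquad H^*=\min_{X\text{ tree}}H(X),\qquad H^{\rm star}=\min_{X\text{ star}}H(X).$$

The sum is empty only when $X$ is the set of all profiles, which is not a tree. Hence $H(X)\ge1$ for every tree. For the NE $s^*$ of a zero-sum game, $H(\{s^*\})=H_1$.

## 3. Lower bounds

We use the standard change of distributions. Here $\mathrm{kl}$ is the binary relative entropy.

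**Theorem 1** (Kaufmann et al., 2016, Lemma 1). *Let games $G,G'$ have mutually absolutely continuous observation laws $P_x,P'_x$. Let $\sigma$ be a bounded stopping time, and let $T_x$ count the pulls of $x$ up to $\sigma$. For every event $\mathcal E$ determined by time $\sigma$,*

$$\sum_x\mathbb E_G[T_x]\,KL(P_x,P'_x)\ge \mathrm{kl}\big(\mathbb P_G(\mathcal E),\mathbb P_{G'}(\mathcal E)\big).$$

Fix a $\delta$-PAC test and a game $G$ with a NE. We may assume $\mathbb E_G\tau<\infty$. Let $w_x$ be the expected number of pulls of $x$ on $G$. Apply Theorem 1 to the event of answering "yes" by time $T$, and let $T\to\infty$. For every $G'$ without a NE this gives

$$\sum_xw_x\,KL(P_x,P'_x)\ge\mathrm{kl}(1-\delta,\delta)\ge\rho.\tag{1}$$

We extract a tree from these constraints by level-set rounding, as in the proof of the max-flow min-cut theorem.

**Lemma 2.** *Let $g_\ell(x)\in[0,\infty]$ be weights such that every line has a profile of infinite weight. Let $g^*$ be the minimum over trees $X$ of $\sum_{\ell\in\mathcal L(X)}\sum_{x\in\ell\setminus X}g_\ell(x)$. If $u_\ell,p_x\ge0$ and $D:=\sum_\ell u_\ell-(k-1)\sum_xp_x>0$, then*

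$$\sum_\ell\sum_{x\in\ell}g_\ell(x)\,(u_\ell-p_x)_+\ge g^*D.\tag{2}$$

*Proof.* Assume the left side is finite, so that $u_\ell\le p_x$ whenever $g_\ell(x)=\infty$. For $t\ge0$, let $\Gamma_t$ be the incidence graph between the lines with $u_\ell>t$ and the profiles with $p_x>t$. No line is isolated in $\Gamma_t$. Let $D_t$ be its number of lines minus $k-1$ times its number of profiles. Then $\int_0^\infty D_t\,dt=D$.

A component with $a$ lines and $b$ profiles has between $a+b-1$ and $kb$ edges. Thus $a-(k-1)b\le1$. Equality forces the component to be acyclic and to contain all $k$ lines of each of its profiles. In that case it equals $\Gamma(X)$ for a tree $X$.

There are therefore at least $D_t$ components of this form, and they have disjoint sets of lines. If $\ell$ belongs to such a $\Gamma(X)$ and $x\in\ell\setminus X$, then $p_x\le t<u_\ell$. Hence

$$\sum_\ell\sum_{x\in\ell}g_\ell(x)\,\mathbb 1[p_x\le t<u_\ell]\ge g^*\,(D_t)_+ .$$

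Integrating over $t$ gives (2). □

Lemma 2 also finds a cheapest tree in polynomial time. Minimizing the left side of (2) subject to $D\ge1$ is a linear program. The indicators of $\mathcal L(X)$ and $X$ have $D=1$ for every tree $X$, so its value is $g^*$. By the proof, an optimal solution has a cheapest tree among the components of its graphs $\Gamma_t$.

**Theorem 2.** *In the general model, every $\delta$-PAC test satisfies $\mathbb E\tau\ge\frac2kH^*\rho$ on every game with a NE.*

*Proof.* Call a choice of one profile $f(\ell)\in\ell$ for every line *admissible* if no profile is chosen $k$ times. Admissible choices exist: take best responses in any game without a NE, for instance one where two players play matching pennies.

Given an admissible $f$, raise every $\mu_\ell(f(\ell))$ to $\max_{y\in\ell}\mu_\ell(y)+\eta$ for a small $\eta>0$. These changes do not conflict, because different lines involve different payoff coordinates. Now $f(\ell)$ is the only best response in $\ell$, so the new game has no NE. Put $c_\ell(x)=w_x\Delta_\ell(x)^2/2$. Letting $\eta\to0$ in (1) gives $\sum_\ell c_\ell(f(\ell))\ge\rho$.

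Consider the program

$$\min_{z\ge0}\ \sum_\ell\sum_{x\in\ell}c_\ell(x)z_{\ell x}\quad\text{subject to}\quad\sum_{x\in\ell}z_{\ell x}\ge1\ \ \forall\ell,\qquad\sum_{\ell\ni x}z_{\ell x}\le k-1\ \ \forall x.$$

It is feasible, and up to signs its constraint matrix is a bipartite incidence matrix. So it has an integral optimum. Keeping one positive variable for each line gives an admissible choice of no larger cost. The value is thus at least $\rho$.

By duality there are $u_\ell,p_x\ge0$ with $u_\ell-p_x\le c_\ell(x)$ for all $x\in\ell$, and $D\ge\rho$. Take $g_\ell(x)=\Delta_\ell(x)^{-2}$. Then $g_\ell(x)(u_\ell-p_x)_+\le w_x/2$, also when $\Delta_\ell(x)=0$. Lemma 2 gives $H^*\rho\le\frac k2\sum_xw_x=\frac k2\mathbb E\tau$. □

These alternatives need not be zero-sum, so the zero-sum model requires its own proof.

**Theorem 3.** *In the zero-sum model, every $\delta$-PAC test satisfies $\mathbb E\tau\ge\frac12H^{\rm star}\rho\ge\frac12H^*\rho$ on every game with a NE.*

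*Proof.* Let $(1,1)$ be a NE, and put $v=a_{11}$, $\alpha_i=v-a_{i1}$ and $\beta_j=a_{1j}-v$. Fix $i,j\ge2$ and change the matrix as follows:

- Replace $a_{1j}$ by $v-\eta$, and $a_{ij}$ by $\max(a_{ij},v)+\eta$.
- Add $\eta$ to the other entries of row 1.
- Subtract $\eta$ from $a_{21},\dots,a_{m1}$.

Every row now has an entry below $v$ and every column has one above $v$, so there is no NE. Letting $\eta\to0$ in (1), and then arguing symmetrically, we get

$$w_{1j}\beta_j^2+w_{ij}(v-a_{ij})_+^2\ge2\rho,\qquad w_{i1}\alpha_i^2+w_{ij}(a_{ij}-v)_+^2\ge2\rho.\tag{3}$$

Define

$$R=\sum_{j\ge2}\min\Big\{\beta_j^{-2},\sum_{i\ge2}(v-a_{ij})_+^{-2}\Big\},\qquad R'=\sum_{i\ge2}\min\Big\{\alpha_i^{-2},\sum_{j\ge2}(a_{ij}-v)_+^{-2}\Big\}.$$

For each $j\ge2$, either $w_{1j}\beta_j^2\ge\rho$, or $w_{ij}(v-a_{ij})_+^2\ge\rho$ for all $i\ge2$. Summing over columns gives $\mathbb E\tau\ge\rho R$. Likewise $\mathbb E\tau\ge\rho R'$.

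Let $J$ be the set of columns for which the second term of the minimum is strictly smaller, and define the set of rows $I$ similarly. A pair $(i,j)\in I\times J$ would have both $a_{ij}<v$ and $a_{ij}>v$. So one of the sets is empty, say $I$.

Take the star $X=\{1\}\times(J\cup\{1\})$. Column 1 contributes $R'$ to $H(X)$. For $j\in J$ and $i\ge2$, the gap of $(i,j)$ in its column is $a_{1j}-a_{ij}\ge v-a_{ij}>0$. Hence row 1 and the columns in $J$ together contribute at most $R$. We obtain $H^{\rm star}\le R+R'\le2\,\mathbb E\tau/\rho$. □

Zhou et al. (2017) showed that identification needs only a bounded number of pulls outside the row and column of the NE. By (3), an existence test that makes $o(\log(1/\delta))$ such pulls has $\mathbb E\tau\ge(2-o(1))H_1\rho$. So those outside pulls are the only way to improve on the order of the identification cost.

The next bound shows that finding a cheap tree can cost much more than checking it.

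**Theorem 4.** *Fix a $\delta$-PAC test.*

*(a) Let $1\le t<n$ and $B\ge64(tm+n)$. In either model, $\mathbb E\tau\ge tB/32$ on some $m\times n$ zero-sum game that has a star $X$ with $|X|=t$ and $H(X)\le2B$.*

*(b) Let $B\ge64n$. In the general model, $\mathbb E\tau\ge nB/32$ on some $n\times n$ game that has a profile $x$ with $H(\{x\})\le2B$.*

*Proof.* Let $\varepsilon=B^{-1/2}\le1/8$.

For (a), let row 1 of $G_0$ equal $\frac12+\varepsilon$ in columns $1,\dots,t$, equal $\frac12$ in column $t+1$, and equal $\frac34$ elsewhere. The other rows equal $\frac14$ in columns $1,\dots,t$ and $\frac34$ elsewhere. The maximin is $\frac12$ and the minimax is $\frac12+\varepsilon$, so there is no NE. For $j\le t$, obtain $G_j$ by lowering entry $(1,j)$ to $\frac12-\varepsilon$. In $G_j$ we have $H(\{1\}\times[t])\le B+16n+64tm\le2B$.

For (b), put $t=n$. In $G_0$ the row player gets $\frac34$ on the diagonal and $\frac14$ elsewhere. The column player gets $\frac12-\varepsilon$ on the diagonal, $\frac12$ at $(i,i+1\bmod n)$, and $\frac14$ elsewhere. There is no NE. Obtain $G_j$ by raising the column player's payoff at $(j,j)$ to $\frac12+\varepsilon$. Then $H(\{(j,j)\})\le B+20n\le2B$.

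In both cases let $T=\lfloor4\max_{j\ge1}\mathbb E_j\tau\rfloor$, which we may assume finite. Let $\mathcal E$ be the event of answering "yes" within $T$ pulls. Then $\mathbb P_0(\mathcal E)\le1/8$, and $\mathbb P_j(\mathcal E)\ge5/8$ by Markov's inequality. Pinsker's inequality gives $\mathrm{kl}(\mathbb P_0(\mathcal E),\mathbb P_j(\mathcal E))\ge1/2$.

The games $G_0$ and $G_j$ differ at one profile, with divergence at most $4\varepsilon^2$. By Theorem 1, under $G_0$ this profile receives at least $B/8$ of the first $T$ pulls in expectation. The $t$ profiles are distinct, so $T\ge tB/8$. □

## 4. Algorithms

Both algorithms run an elimination race on each line and then verify a cheap tree with fresh samples. They differ in the *scheduler*, which decides how far each race runs.

### 4.1. The common framework

#### 4.1.1. Algorithm

A *table* holds an estimate $\hat\mu^q_\ell(x)$ of each mean at each level $q\ge1$. Reading a level-$q$ estimate has *cost* $4^q$. The table is *accurate* if all level-$q$ errors are at most $2^{-q}$, for every $q$.

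The *race* on $\ell$ starts with all of $\ell$ as candidates. At level $q=1,2,\dots$ it reads the estimates of its candidates and takes the one with the largest estimate, $y$, breaking ties in a fixed order. It discards every candidate $x$ with

$$\hat\mu^q_\ell(y)-\hat\mu^q_\ell(x)\ge4\cdot2^{-q}.$$

Each discard creates a *record* $(\ell,x,y,q)$ of *price* $4^q$. The table determines the race, so restarting a race reproduces the same records.

A *certificate* is a tree $X$ together with a record discarding $x$ from $\ell$, for every $\ell\in\mathcal L(X)$ and $x\in\ell\setminus X$. Its price is the sum of the prices of these records. A cheapest certificate can be found by Lemma 2, giving infinite weight to pairs without a record.

**Lemma 3.** *With an accurate table, every record has $\mu_\ell(y)-\mu_\ell(x)\ge2\cdot2^{-q}$, so best responses are never discarded. A profile with gap $\Delta>0$ is discarded at a level with $4^q\le144\Delta^{-2}$, if the race runs that far. The race spends at most $192\Delta^{-2}$ on it.*

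*Proof.* The first claim follows from accuracy. Since a best response remains a candidate, the profile is discarded by the first level with $6\cdot2^{-q}\le\Delta$. That level has $2^q<12/\Delta$. Finally, $\sum_{q'\le q}4^{q'}\le\frac43 4^q$. □

A scheduler receives a table and a budget $U$, incurs cost at most $3U$, and returns all the records it has produced.

> **Algorithm 1: Search and verify.** For rounds $r=1,2,\dots$:
>
> 1. Set $\lambda_r=\log(64kNr)$ and $\lambda'_r=\log(64kNr^2/\delta)$.
> 2. Run the scheduler on a new table with $U=2^r/\lambda_r$. When a level-$q$ entry is first read, generate it by averaging $\lceil2\lambda_r4^q\rceil$ fresh pulls.
> 3. Select a cheapest certificate, restricted to stars if the scheduler of Section 4.3 is used. If there is none of price at most $2^r/\lambda'_r$, go to the next round.
> 4. For each of its records $(\ell,x,y,q)$, pull $x$ and $y$ afresh $\lceil4\lambda'_r4^q\rceil$ times each. The record *passes* if the empirical value of $\mu_\ell(y)-\mu_\ell(x)$ exceeds $2^{-q}$.
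> 5. If all records pass, answer "yes" and output the tree.

#### 4.1.2. δ-PAC

**Theorem 5.** *On every game, the probability that Algorithm 1 outputs a tree containing no NE is at most $\delta$. In particular, it is $\delta$-PAC.*

*Proof.* Suppose the tree selected in round $r$ contains no NE. By Lemma 1, one of its records discards a best response, so $\mu_\ell(y)-\mu_\ell(x)\le0$ for that record. A difference of two independent averages of $s$ pulls exceeds its mean by $\varepsilon$ with probability at most $e^{-s\varepsilon^2/4}$. The record therefore passes with conditional probability at most $e^{-\lambda'_r}\le\delta/(64r^2)$. Now sum over $r$. □

#### 4.1.3. Sample complexity

Write $\Lambda(H)=\log(N\log(eH))$.

**Lemma 4.** *Let $1\le H\le W\le kNH$, and let $c$ be a universal constant. Suppose that for every accurate table and every $U\ge cW$, with probability at least $15/16$, the scheduler produces a certificate of the kind used in step 3 with price at most $cH$. Then*

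$$\mathbb E\tau=O\big(H\log(1/\delta)+W\Lambda(H)\big).$$

*Proof.* In round $r$, step 2 uses at most $9\cdot2^r$ pulls and step 4 at most $10\cdot2^r$.

No level above $r$ can be read, so we may regard those entries as exact and the rest as drawn in advance. The table is then inaccurate with probability at most $2kNre^{-\lambda_r}=1/32$. Given an accurate table, Lemma 3 shows that some record fails step 4 with probability at most $kNe^{-\lambda'_r}\le1/64$.

Hence, whatever happened earlier, round $r$ stops with probability at least $3/4$ provided $2^r/\lambda_r\ge cW$ and $2^r/\lambda'_r\ge cH$. Both ratios increase with $r$, and $k\le\log_2N$. So both conditions hold from some $r_0$ on, where

$$2^{r_0}=O\big(W\Lambda(W)+H\Lambda(H)+H\log(1/\delta)\big).$$

Also $\Lambda(W)=O(\Lambda(H))$. Finally,

$$\mathbb E\tau\le19\sum_{r\le r_0}2^r+19\sum_{s\ge1}2^{r_0+s}4^{-s}=O(2^{r_0}).\qquad\square$$

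### 4.2. Tree racing

The cost $H(X)$ charges nothing for the profiles in $X$, but the races must keep reading them. A line that contains many of these profiles thus needs a larger budget, and we do not know which lines those are. The scheduler lets budget pass inward from the leaves.

A line may *claim* at most one profile. A profile $x\in\ell$ is *blocked for* $\ell$ if all the other $k-1$ lines through $x$ have claimed it. Let $b_\ell$ be the current number of profiles blocked for $\ell$. Blocked profiles stay in the race.

> **Algorithm 2: Tree scheduler.** Run phases $Q=1,2,\dots$ until the budget $U$ is exhausted. At the start of a phase, restart all races and erase all claims. Then make the following moves, in any order, until neither is possible.
>
> - Run the next level of the race on some $\ell$, provided this level is at most $Q$ and the race's cost in this phase stays at most $2(3+b_\ell)4^Q$.
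> - If $\ell$ has made no claim and exactly one of its candidates is not blocked for $\ell$, let $\ell$ claim that candidate.

**Lemma 5.** *Let the table be accurate and let $X$ be a tree with $H=H(X)<\infty$. Within cost $O(LH)$, Algorithm 2 produces a certificate of price $O(H)$.*

*Proof.* **Cost.** A profile with $s$ claims is blocked for no line if $s<k-1$, for one line if $s=k-1$, and for $k$ lines if $s=k$. So $\sum_\ell b_\ell$ is at most the number of claims, which is at most $L$. Phase $Q$ therefore costs at most $8L4^Q$. Take the least $Q$ with $4^Q\ge384H$. Phases $1,\dots,Q$ cost $O(LH)$ in total.

**Choice of a subtree.** Call an edge $(\ell,x)$ of $\Gamma(X)$ *weak* if the race on $\ell$, run for $Q$ levels, would discard $x$. If no edge is weak, put $Y=X$ and root $\Gamma(Y)$ at any line.

Otherwise, for each weak edge $(\ell,x)$, consider the component containing $\ell$ after that edge is deleted. Choose a smallest such component, root it at $\ell$, and let $Y$ be its set of profiles. The best responses of $\ell$ lie in $X$ because $H<\infty$, and they are never discarded. So $Y$ is nonempty. Its profiles keep all their lines, so the component is $\Gamma(Y)$ and $Y$ is a tree.

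In both cases, no edge from a non-root line of $\Gamma(Y)$ to its parent is weak, since it would give a smaller component.

**Induction.** We show, from the leaves upward, that at the end of phase $Q$ every line $\ell$ of $\Gamma(Y)$ satisfies:

1. Its race has completed $Q$ levels.
2. If it has a parent $x$, then $\ell$ has claimed $x$ or $x$ is blocked for $\ell$.

Let $y$ be a child of $\ell$. If all $k-1$ children of $y$ have claimed $y$, then $y$ is blocked for $\ell$. Otherwise, by property 2, $y$ is blocked for one of them, which means that $\ell$ has claimed $y$. Thus every child of $\ell$ is blocked for $\ell$ or claimed by $\ell$.

Besides these children, $\ell\cap X$ contains at most one profile, so $|\ell\cap X|\le b_\ell+2$. By Lemma 3, the first $Q$ levels on $\ell$ cost at most

$$192H+\tfrac43(b_\ell+2)4^Q\le2(3+b_\ell)4^Q.$$

Since no further move is possible, property 1 holds. In particular, all of $\ell\setminus X$ has been discarded.

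Suppose $\ell$ has a parent $x$ that is not blocked for $\ell$. The edge $(\ell,x)$ is not weak, so $x$ was an unblocked candidate throughout the phase. Hence $\ell$ cannot have claimed another profile, and all its children are blocked for it. Then $x$ is its only unblocked candidate, so $\ell$ has claimed $x$. This proves property 2.

**Price.** For $\ell\in\mathcal L(Y)$ we have $\ell\setminus Y=\ell\setminus X$, except that the root may also have to discard the profile on the deleted weak edge. By property 1, all these records exist. Their total price is at most $144H+4^Q=O(H)$. □

Lemmas 4 and 5 give the general upper bound.

**Theorem 6.** *In either model, Algorithm 1 with the tree scheduler satisfies, for every game and every tree $X$,*

$$\mathbb E\tau=O\Big(H(X)\log\frac1\delta+L\,H(X)\,\Lambda(H(X))\Big).$$

With Theorems 2 and 3, this determines the coefficient of $\log(1/\delta)$ on every two-player game with a NE, up to a universal constant. Letting $\delta\to0$ in Theorems 3 and 6 also shows that $H^{\rm star}=O(H^*)$ in zero-sum games.

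The factor $L=m+n$ cannot be improved in the worst case. This follows from Theorem 4(a) with $t=\max(m,n)-1$, exchanging the players if necessary.

### 4.3. Star racing

In a zero-sum game we can first find a line through a NE, and then race only that line and those crossing it.

For a star $X=\{i^*\}\times J$, write $H(X)=\sum_{j=1}^nh_j$. For $j\in J$, $h_j$ is the contribution of column $j$. For $j\notin J$, it is the inverse squared gap of $(i^*,j)$ in row $i^*$. Put

$$h(X)=\max_jh_j,\qquad W(X)=H(X)+|X|\,h(X)\le2|X|\,H(X).$$

The definitions for a star in a column are symmetric, and either version may be used for a singleton. We give the proofs for a star in a row; the other case only exchanges the roles of rows and columns.

#### 4.3.1. Algorithm

> **Algorithm 3: Star scheduler.** Run Sweep with budget $U$. If it ends with a single row in $I$, run Expand on that row with budget $U$. Do the same for the column if it ends with a single column in $K$.
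>
> **Sweep.** Start with $I=[m]$, $K=[n]$ and $\theta=1/2$. Halt if $I$ or $K$ becomes empty. For $q=1,2,\dots$, with $\varepsilon=2^{-q}$ and level-$q$ estimates $\hat a_{ij}$:
>
> 1. Do the following for $\gamma=\varepsilon$ and then for $\gamma=\varepsilon/2$. Copy $I,K$ to $I',K'$. While both copies are nonempty, read an entry $(i,j)\in I'\times K'$; remove $i$ from $I'$ if $\hat a_{ij}\le\theta$, and otherwise remove $j$ from $K'$. Then decrease $\theta$ by $\gamma$ if $I'$ is empty, and otherwise increase it by $\gamma$.
> 2. For each $i\in I$ in turn, read the entries $(i,j)$ with $j\in K$ in uniformly random order. An entry is a *hit* if $\hat a_{ij}>\theta+3\varepsilon$, and a *miss* otherwise. A hit removes $j$ from $K$. Abandon the row once its misses exceed its hits by two.
> 3. Do likewise for each $j\in K$. Now a hit is an entry with $\hat a_{ij}<\theta-3\varepsilon$, and it removes $i$ from $I$.
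>
> **Expand($\ell$).** Restart all races. For $q=1,2,\dots$, run level $q$ of the race on $\ell$. Then, for each remaining candidate, advance the race on its other line as far as possible while that race's total cost stays at most $4^q$.

#### 4.3.2. Sample complexity

Fix an accurate table and a star $X=\{i^*\}\times J$ with $H=H(X)<\infty$. By Lemma 1 it contains a NE $(i^*,j^*)$, of value $v$. Put $\alpha_i=v-a_{ij^*}$ and $\beta_j=a_{i^*j}-v$. Let $Q$ be the least integer with $4^Q\ge384\,h(X)$.

**Lemma 6.** *Run without a budget, Sweep has $I=\{i^*\}$ from the end of level $Q$ on. Its expected cost through level $Q$ is $O(W(X))$.*

*Proof.* We show by induction that each level starts with $i^*\in I$, $j^*\in K$ and $|\theta-v|\le3\varepsilon$. This is clear for $q=1$.

If a pass of step 1 empties $I'$, some estimate in row $i^*$ is at most $\theta$, so $v\le\theta+\varepsilon$. If it empties $K'$, column $j^*$ gives $v\ge\theta-\varepsilon$. The two passes thus reduce the bound on $|\theta-v|$ to $2\varepsilon$ and then to $3\varepsilon/2$. A hit in step 2 now has $a_{ij}>v$, so it never removes $j^*$. Similarly, step 3 never removes $i^*$. This completes the induction.

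In row $i^*$, every entry with $\beta_j\ge6\varepsilon$ is a hit. When this row takes its turn, suppose it has $n'$ entries in $K$, of which $s$ are misses. By Bertrand's ballot theorem, the hits stay strictly ahead throughout with probability $(1-2s/n')_+$. In that event only $s$ columns remain. So at most $s+n'\cdot2s/n'=3s$ columns remain in expectation. If $s=1$, the row is always read to the end.

The same statements hold for column $j^*$ in step 3. For $i\ne i^*$ we have $\alpha_i\ge h(X)^{-1/2}\ge6\cdot2^{-Q}$. At level $Q$ this column therefore has just one miss, and it leaves $I=\{i^*\}$.

Each of the three steps reads at most $2(|I|+|K|)$ entries. For step 2 this holds because a row has at most two more misses than hits, and every hit removes a column. Step 3 is symmetric. Let

$$z_q=\#\{i:\alpha_i<6\cdot2^{-q}\}+\#\{j:\beta_j<6\cdot2^{-q}\},$$

so that $z_0=m+n$. After level $q$ we have $\mathbb E(|I|+|K|)\le3z_q$. The expected cost through level $Q$ is thus at most $72\sum_{q=0}^{Q-1}4^qz_q$.

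An index $i\ne i^*$ contributes at most $48\alpha_i^{-2}$ to the sum, and an index $j\notin J$ at most $48\beta_j^{-2}$. Each of the other $|X|+1$ indices contributes at most $4^Q$. The total is $O(H+|X|h(X))$. □

**Lemma 7.** *Within cost $O(W(X))$, Expand on row $i^*$ produces a star certificate of price at most $1536H$.*

*Proof.* Call $j\in J$ *finished* once the race on column $j$ has discarded everything except $(i^*,j)$. By Lemma 3 this takes cost at most $384h_j$: at most $192h_j$ on the discarded entries, and as much on $(i^*,j)$.

Let $q_j\le Q$ be the least level with $4^{q_j}\ge384h_j$. By the end of level $q_j$, either $j$ is finished, or $(i^*,j)$ has been discarded from the row at price at most $4^{q_j}\le1536h_j$.

Let $J'$ be the set of columns finished by the end of level $Q$. It contains $j^*$, which the row never discards. The records of a column $j\in J'$ have total price at most $144h_j$. Every $j\notin J$ has been discarded from the row at price at most $144h_j$. Hence $\{i^*\}\times J'$ has a certificate of price at most $1536H$.

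The row race costs at most $192H+\frac43|X|4^Q$. The race on column $j$ costs at most $4^q$, where $q$ is the last level that $(i^*,j)$ survived. The row race paid at least that much for $(i^*,j)$, so the column races at most double the cost. □

**Theorem 7.** *In the zero-sum model, Algorithm 1 with the star scheduler satisfies, for every game and every star $X$,*

$$\mathbb E\tau=O\Big(H(X)\log\frac1\delta+\big(H(X)+|X|\,h(X)\big)\,\Lambda(H(X))\Big).$$

*Proof.* Assume $H(X)<\infty$, and let $U\ge cW(X)$ for a large universal $c$. By Lemma 6 and Markov's inequality, Sweep ends with $I=\{i^*\}$ with probability at least $15/16$. Lemma 7 then supplies the certificate required by Lemma 4. □

By Theorem 4(a), the factor $|X|$ is necessary for every $|X|<n$. By Theorem 4(b), no such bound holds for general-sum games. Taking $X$ to be the NE alone gives $O(H_1\log(mn\log(eH_1)/\delta))$.

By Theorem 5, the output star contains a NE with probability at least $1-\delta$. So in a zero-sum game, learning *one* player's equilibrium action comes at no extra leading-order cost over certifying existence, up to a constant.

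## 5. Examples

**A discretized zero-sum game.** Fix twice continuously differentiable functions $f_1,\dots,f_m:[0,1]\to(0,1)$. Suppose $f_1$ has a unique minimizer $y^*\in(0,1)$, and $f_1(y^*)>f_i(y^*)$ for all $i\ge2$. Let $a_{ij}=f_i(j/n)$. Constants here may depend on the functions.

There are $c>0$ and an open interval $V\ni y^*$ such that $f_1-f_i\ge c$ on $V$ for all $i\ge2$, and $f_1\ge f_1(y^*)+c$ outside $V$. Take $X=\{1\}\times\{j:j/n\in V\}$. For large $n$, all gaps in $H(X)$ are at least $c/2$, so $H(X)=O(n)$ and $h(X)=O(1)$. Theorem 7 certifies existence with $O(n\log(n/\delta))$ pulls.

The two grid points nearest to $y^*$ both have $f_1\le f_1(y^*)+O(n^{-2})$. So when the NE is unique, $H_1=\Omega(n^4)$, and identification takes $\Omega(n^4\log(1/\delta))$ pulls.

**A general-sum game where no action can be ruled out.** Let $X$ be any spanning tree of $K_{m,n}$. Give both players mean $\frac34$ on $X$ and $\frac14$ elsewhere. For $x\in X$, define $G_x$ by rooting $\Gamma(X)$ at $x$ and adding $\varepsilon\in(0,\frac14)$ to $\mu_\ell$ at the parent of every line $\ell$.

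Each line's only best response is its parent, so $x$ is the unique NE of $G_x$. Also $H(X)\le8mn$. By Theorem 6, existence can be certified at a cost bounded independently of $\varepsilon$.

Now consider an algorithm that only has to name one row or column *not* used by the NE, with error probability at most $1/(2(m+n))$. If it stops almost surely on $G_x$, it names some action with probability at least $1/(m+n)$. That action is used by some $y\in X$, so it is a wrong answer on $G_y$. The two games differ by divergence at most $\varepsilon^2$ per pull. Theorem 1 gives

$$\mathbb E\tau\ge\varepsilon^{-2}\,\mathrm{kl}\Big(\frac1{m+n},\frac1{2(m+n)}\Big),$$

which diverges as $\varepsilon\to0$.

## 6. Conclusions and Discussions

Certifying that a pure NE exists has its own sample complexity, given by the cheapest tree of profiles. In zero-sum games the tree can be taken to be a star, and the certificate names one player's equilibrium action. In general-sum games it may span the whole game and exclude no action.

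Three gaps remain. For $k$ players, our leading terms differ by a factor $O(k)$, which arises because one pull reveals all $k$ payoffs. For two players, the additive terms are tight up to $\Lambda$ in the worst case, but we do not claim that they are tight on each game. Finally, our lower bounds are proved only for Gaussian noise.
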